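# Vanishing Clusters and Exact Existence Thresholds for Penalized Bi-orthogonal Nonnegative Matrix Tri-Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when bi-orthogonal nonnegative matrix tri-factorization, in the penalized form proposed by Mirzal [1], has a solution. The orthogonality penalty appears to keep the columns of a factor away from zero. We show that it can instead drive all but two of them to zero while the middle factor diverges, and we prove three exact thresholds. With $P$ clusters, a minimizer exists for all data if and only if the diagonal terms of the penalty have weight at least $(P+2)/4$; the usual weight is 1. In noisy models with overlapping clusters, the factorization recovers the clusters whose prevalence is below an explicit level and shrinks the others to zero. For equally prevalent random clusters, a minimizer exists only above $\kappa P^2\log P$ rows, with an explicit sharp constant $\kappa$.

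## 1 Introduction

Nonnegative matrix factorization (NMF) describes a data matrix through a small number of nonnegative parts. To cluster rows and columns together, Ding et al. [2] proposed the bi-orthogonal nonnegative matrix tri-factorization (BNMtF)
$$A\approx BSC,\qquad B^TB=I,\quad CC^T=I,$$
where $A\in\mathbb R_+^{M\times N}$, $B\in\mathbb R_+^{M\times P}$, $S\in\mathbb R_+^{P\times P}$ and $C\in\mathbb R_+^{P\times N}$. Mirzal [1] replaced the two constraints by penalties, which also allows clusters to overlap. Penalties of this kind are used in later algorithms [3, 4], and the framework of [4] assumes that a minimizer exists. We ask when it does, and which clusters are lost when it does not.

Best low-rank tensor approximations can fail to exist on sets of positive volume [5], but nonnegativity removes this failure [6]. The closest result to ours is that of Cohen and Leplat [7], who prove ill-posedness when one factor is unpenalized and the others carry homogeneous penalties. Such penalties always prefer a zero factor. The orthogonality penalty prefers unit columns, so their argument does not apply, and the answer here depends on the data.

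Identifiability of tri-factorizations is known for disjoint clusters [8] and under separability or scattering conditions [9]. Those results do not describe what the penalized objective selects. We determine this for noisy overlapping clusters, including Dirichlet mixed memberships.

## 2 Penalized bi-orthogonal nonnegative matrix tri-factorization

We write $\succeq$ for entrywise comparison, $\odot$ for the entrywise product, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $b_p$ for column $p$ of $B$. The problem in [1] is to minimize
$$J(B,S,C)=\tfrac12\|A-BSC\|_F^2+\tfrac\alpha2\|CC^T-I\|_F^2+\tfrac\beta2\|B^TB-I\|_F^2\tag{1}$$
over $B,S,C\succeq0$, where $\alpha,\beta>0$. Two of the gradients are
$$\nabla_BJ=(BSC-A)C^TS^T+2\beta(BB^TB-B),\qquad \nabla_SJ=B^T(BSC-A)C^T.$$
Therefore
$$B^T\nabla_BJ-(\nabla_SJ)S^T=2\beta\big((B^TB)^2-B^TB\big).$$
At a Karush–Kuhn–Tucker (KKT) point, complementary slackness makes the diagonal of the left side zero. Hence
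$$b_p^TBB^Tb_p=|b_p|^2\qquad\text{for all }p.\tag{2}$$
The gradients printed in [1] have $\alpha,\beta$ in place of $2\alpha,2\beta$. This does not affect eq. (2). That equation and its analogue for $C$ are the only properties of KKT points that we use.

The convergence analysis in [1] has three parts: $J$ does not increase, limit points are KKT points, and a limit point exists. The argument for the last part is that $S$ can be unbounded only if a column of $B$ or a row of $C$ is zero. However, a column can tend to zero without reaching it, and the penalty can favor this.

For example, fix the column directions
$$u_1=(1,1,0)^T/\sqrt2,\qquad u_2=(1,0,1)^T/\sqrt2,\qquad u_3=(2,1,1)^T/\sqrt6 .$$
The squared lengths that minimize $\|B^TB-I\|_F^2$ are $(4/5,4/5,0)$. Since $u_3^TBB^Tu_3=6/5>1$, the last length stays zero under small changes of the directions. If the data require all three directions, $S$ must diverge to compensate. The main difficulty is that the directions are themselves variables of the problem.

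## 3 Existence thresholds for BNMtF

All proofs are in the appendix. "With high probability" means with probability tending to one.

### 3.1 Arbitrary data

We first give the diagonal terms their own weight $\lambda\ge1$, as is done for other decorrelation penalties [10]:
$$h(B)=\lambda\sum_p(|b_p|^2-1)^2+\sum_{p\ne q}(b_p^Tb_q)^2,\qquad J_\lambda=\tfrac12\|A-BSC\|_F^2+\tfrac\alpha2h(C^T)+\tfrac\beta2h(B).$$
Thus $J_1=J$. The factors $B$ and $C$ are bounded along every minimizing sequence.

**Theorem 1.** *Let $\alpha,\beta>0$, $\lambda\ge1$ and $n=\lfloor4\lambda\rfloor-2$.*

*(a) For every $A$, there is a minimizing sequence of $J_\lambda$ along which $B$ and $C^T$ converge to matrices with at least $\min(P,n)$ nonzero columns each.*

*(b) Let $P>n$, $M\ge2P$ and $N\ge P$. For a nonempty open set of positive matrices $A$, every limit of $B$ along a minimizing sequence has exactly $n$ nonzero columns, and $J_\lambda$ has no minimizer.*

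*(c) $J_\lambda$ has a minimizer for all data of all sizes if and only if $\lambda\ge(P+2)/4$.*

So problem (1) is always solvable only for $P\le2$. However many clusters are requested, only two are guaranteed to survive. From now on $\lambda=1$, except in appendices A.1 and A.3.

### 3.2 Overlapping clusters

Call a probability distribution $\mu$ on $\mathbb R_+^P$ a *membership law* with *prevalences* $\pi_1,\dots,\pi_P\in(0,1)$ if:

1. the nonzero points of its support form a compact set that meets every coordinate axis;
2. $\mathbb E\,x_px_q=\sqrt{\pi_p\pi_q\;\mathbb Ex_p^2\;\mathbb Ex_q^2}$ for $p\ne q$.

Independent Bernoulli$(\pi_p)$ memberships are one example. The Dirichlet$(a_1,\dots,a_P)$ law is another, with $\pi_p=a_p/(1+a_p)$. Condition 1 is a population form of separability [11].

Define $\tau>0$, the weights $w_p^*$ and the imbalance $\Delta(\mu)$ by
$$\sum_q\frac{\pi_q(\tau-\pi_q)_+}{1-\pi_q^2}=1,\qquad w_p^*=\frac{(1-\pi_p/\tau)_+}{1-\pi_p^2},\qquad \Delta(\mu)=\sum_q\frac{\pi_q(\pi_{\max}-\pi_q)}{1-\pi_q^2}.\tag{3}$$
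Then $\Delta<1$ exactly when $\pi_{\max}<\tau$, and $\Delta>1$ exactly when $\pi_{\max}>\tau$.

Let $X\in\mathbb R_+^{M\times P}$ and $Y\in\mathbb R_+^{N\times P}$ have independent rows drawn from membership laws $\mu$ and $\nu$. Let $S_0\succeq0$ be fixed and nonsingular, and let
$$A=XS_0Y^T+E\succeq0 .$$
Given $X$ and $Y$, the entries of $E$ are independent, centered and uniformly bounded. Binary data with mean $XS_0Y^T$ are included.

**Theorem 2.** *Fix $P$. Let $M,N\to\infty$ with $M\asymp N$, $\alpha\asymp\beta$ and $\beta=o(MN)$. Assume that $S_0$ has positive entries, or that $S_0$ is diagonal, or that $\beta/M\to\infty$.*

*(a) For every $\varepsilon>0$ there is $\eta>0$ such that, with high probability, every feasible triple with $J\le\inf J+\eta\beta$ satisfies, after a permutation of columns,*
$$\Big|\,b_p-\sqrt{w_p^*}\,\frac{Xe_p}{|Xe_p|}\Big|\le\varepsilon\qquad\text{for all }p.$$
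*The corresponding statement holds for $C^T$, $Y$ and $\nu$.*

*(b) If $\Delta(\mu)<1$ and $\Delta(\nu)<1$, then $J$ has a minimizer with high probability.*

*(c) If $\Delta(\mu)>1$ or $\Delta(\nu)>1$, there is $\eta>0$ such that, with high probability, no KKT point has $J\le\inf J+\eta\beta$. In particular, $J$ has no minimizer.*

Thus the clusters with prevalence below $\tau$ are recovered, although they overlap. The columns that vanish belong to the *most* prevalent clusters.

Part (c) also limits every descent algorithm. Suppose that an algorithm starts in this sublevel set, which has nonempty interior, never increases $J$, and has only KKT limit points. Then it has no limit point, so $\|S^{(k)}\|_F\to\infty$. The three parts of the analysis in [1] therefore cannot all hold.

For fixed directions, choosing the column lengths is the frame scaling problem studied by Casazza and Chen [12]. The threshold form of eq. (3) is also known, as the solution of the one-factor long-only portfolio problem [13, 14]. The new content of Theorem 2 is that this formula governs the full nonconvex problem, with unknown directions and noise.

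### 3.3 Clusters of equal prevalence

Equal prevalences give $\Delta=0$. When $P$ grows, however, sampling fluctuations are enough to destroy the minimizer.

**Theorem 3.** *Fix $\alpha,\beta>0$ and $\pi,\varepsilon\in(0,1)$. Let $A=XY^T$, where $X\in\{0,1\}^{M\times P}$ has independent Bernoulli$(\pi)$ entries and $Y$ is the indicator matrix of a partition into $P$ classes, each of size at least $P$. Put*
$$\kappa=\frac{2\pi^3}{(1-\pi)(1+\pi)^2}.$$
*Let $P\to\infty$ and $M/P\to\infty$. With high probability, $J$ has a minimizer if $M\ge(1+\varepsilon)\kappa P^2\log P$, and has none if $M\le(1-\varepsilon)\kappa P^2\log P$.*

The proof reduces existence to positivity of the solution of a random linear system. The logarithm comes from an extreme value, as in the threshold of Bizeul and Najim [15] for systems with independent Gaussian coefficients. Our coefficients are dependent and involve the unknown optimal directions.

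### 3.4 Large α and β

**Theorem 4.** *Let $M,N\ge P$. Then $J$ has a minimizer whenever*
$$\beta\Big(1-\frac{P-1}{M}\Big)^2>\|A\|_2^2\qquad\text{and}\qquad\alpha\Big(1-\frac{P-1}{N}\Big)^2>\|A\|_2^2 .$$

In section 3.2 we have $\|A\|_2^2=O(MN)$. So the hypothesis $\beta=o(MN)$ in Theorem 2(c) cannot be weakened to $\beta=O(MN)$.

## 4 Examples

Table 1 evaluates eq. (3) under the hypotheses of Theorem 2, with $\Delta(\nu)<1$. No simulation is involved.

**Table 1.** Outcomes as $M,N\to\infty$.

| Row memberships | Imbalance $\Delta$ | Outcome |
|---|---|---|
| Bernoulli, one prevalence $3/4$ and the rest $1/2$ | $(P-1)/6$ | minimizer for $P\le6$, none for $P\ge8$ |
| Dirichlet, 99 parameters $0.1$ and one parameter $a\ge0.1$ | $8.25(a-0.1)/(1+a)$ | no minimizer for $a>73/290\approx0.252$ |
| Bernoulli, prevalences $0.01,0.02,\dots,0.99$ | greater than 1 | 38 of the 99 columns survive |

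For $\pi_p=p/(P+1)$ with $P$ large, eq. (3) gives $P\tau^3/6\to1$. The number of surviving columns is then asymptotic to $(6P^2)^{1/3}$. For $\pi=1/2$, the threshold in Theorem 3 is $\frac29P^2\log P$.

## 5 Conclusions

The orthogonality penalty in BNMtF can remove clusters that the data require. We have found the exact number that survive in the worst case, and the smallest diagonal weight that always restores existence. We have also located the existence transition for unequal and for equal prevalences.

The boundary case $\Delta=1$ is not settled here. Theorem 2 needs $\beta/M\to\infty$ when $S_0$ is neither positive nor diagonal, and Theorem 3 treats noiseless data.

## Appendix A Existence analysis

The analysis has three stages:

1. separate the lengths of the columns from their directions;
2. control the optimal directions;
3. decide which optimal lengths are zero.

### A.1 Separating lengths from directions

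Let $U\in\mathbb R_+^{M\times P}$ have unit columns, and let $w\in\mathbb R_+^P$ be a vector of *weights*. Put
$$H=U\operatorname{diag}(w)U^T,\qquad Z=(U^TU)\odot(U^TU).$$
The penalty of $B=U\operatorname{diag}(w)^{1/2}$ is
$$\Phi(U,w)=\lambda P-2\lambda\mathbf 1^Tw+\|H\|_F^2+(\lambda-1)|w|^2,\qquad \|H\|_F^2=w^TZw .$$
This is convex in $w$. So $w$ is optimal for $U$ exactly when, for every $p$,
$$u_p^THu_p+(\lambda-1)w_p\ge\lambda,\qquad\text{with equality if }w_p>0.\tag{4}$$
Since $u_p^THu_p=(Zw)_p\ge w_p$, optimal weights lie in $[0,1]$.

For $V\in\mathbb R_+^{N\times P}$ with unit columns, $z\in\mathbb R_+^P$ and $Q\in\mathbb R_+^{P\times P}$, define
$$F(U,Q,V,w,z)=\|A-UQV^T\|_F^2+\beta\Phi(U,w)+\alpha\Phi(V,z).$$

**Theorem 5.** *$F$ attains its minimum, which equals $2\inf J_\lambda$. The limits of $(B,C^T)$ along minimizing sequences are exactly the pairs $(U\operatorname{diag}(w)^{1/2},V\operatorname{diag}(z)^{1/2})$ given by minimizers of $F$. Moreover, $J_\lambda$ has a minimizer if and only if $F$ has one with all weights positive.*

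*Proof.* As in [6], nonnegativity prevents cancellation, so $Q_{pq}\le\|UQV^T\|_F$. Also $\Phi(U,w)\ge\lambda|w-\mathbf 1|^2$. Hence $F$ has compact sublevel sets.

Every feasible triple gives a point with $F=2J_\lambda$ by normalizing the columns of $B$ and $C^T$. For a zero column, choose any direction and set the corresponding row or column of $Q$ to zero. Conversely, every point with positive weights comes from a triple, with
$$S=\operatorname{diag}(w)^{-1/2}\,Q\,\operatorname{diag}(z)^{-1/2}.$$
Such points are dense. This proves the first two statements and the "if" part of the third.

For "only if", normalize a minimizer of $J_\lambda$ and suppose $w_p=0$. Then row $p$ of $Q$ is zero, and by eq. (4) some $w_q$ is positive. Replace $u_p$ by $u_q$ and give both the weight $w_q/2$. This *splitting* preserves $UQV^T$, $H$ and $\mathbf 1^Tw$, and it reduces $|w|^2$. So it gives another minimizer of $F$. Repeating it on both sides makes all weights positive. ∎

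### A.2 Rigidity of the directions

Zero patterns are a standard source of uniqueness in NMF [11, 16]. We need a stable version whose error constant does not grow with $P$.

Let $P\ge2$, and let $U^\circ\succeq0$ have unit columns. Write $|x|_{(p)}$ for the Euclidean norm of $x$ over the rows where $u_p^\circ$ vanishes. For $0<\gamma\le1$, call $U^\circ$ *$\gamma$-rigid* if
$$|U^\circ s|_{(p)}\ge\gamma\max(|s|,|U^\circ s|)\qquad\text{for all $p$ and all $s$ with }s_p=0.$$

**Theorem 6.** *Let $U^\circ$ be $\gamma$-rigid, let $U\in\mathbb R_+^{M\times P}$ have unit columns, and let $W\in\mathbb R_+^{P\times P}$. If*
$$\rho=\|U^\circ-UW\|_F\le\frac{\gamma}{10\sqrt P},$$
*then $\|U-U^\circ\|_F\le10\rho/\gamma$ after a permutation of the columns of $U$.*

*Proof.* Put $L=UW$, $R=U^\circ-L$ and $\rho_p=|Re_p|$. If $|s|=1$ and $s_p^2\le1/2$, then
$$|Ls|_{(p)}\ge\gamma/\sqrt2-\rho\ge\gamma/2.\tag{5}$$
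Every unit vector has such a coordinate, so $L$ is injective and $W$ is invertible. Rescale the columns of $U$ and the rows of $W$ so that $L=BW$ and $T=W^{-1}$ has unit columns $t_q$. Then $b_q=Lt_q$.

Call $q$ a *partner* of $p$ if $T_{pq}^2>1/2$. Each $q$ is a partner of at most one $p$. The vector $Le_p=\sum_qW_{qp}b_q$ is a sum of nonnegative terms, and $|Le_p|_{(p)}\le\rho_p$. With $\sum'$ denoting the sum over non-partners of $p$, eq. (5) gives
$${\sum_q}'\,W_{qp}^2\le4\rho_p^2/\gamma^2.\tag{6}$$
Hence $d_p=\sum_q'W_{qp}t_q$ satisfies $|d_p|\le2\sqrt P\rho_p/\gamma\le1/5$, and $|Rd_p|\le\rho_p$.

Since $e_p=\sum_qW_{qp}t_q$, every $p$ has a partner. Partnership is therefore a bijection, which we relabel as the identity. Then
$$W_{pp}t_p=e_p-d_p,\qquad W_{pp}\ge4/5.$$

Next we improve the bound on $d_p$. From $0\preceq Ld_p\preceq Le_p$ we get $|U^\circ d_p|_{(p)}\le2\rho_p$. Let $d_p'$ be $d_p$ with entry $p$ set to zero. Rigidity gives
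$$\max(|d_p'|,|U^\circ d_p'|)\le2\rho_p/\gamma.$$
For $q\ne p$ it follows that $|T_{pq}|=|(d_q)_p|/W_{qq}\le5\rho_q/(2\gamma)$. By Cauchy–Schwarz and eq. (6),
$$|(d_p)_p|=\Big|\sum_{q\ne p}T_{pq}W_{qp}\Big|\le5\rho\rho_p/\gamma^2\le\rho_p/\gamma .$$
Thus $|U^\circ d_p|\le3\rho_p/\gamma$, and
$$|W_{pp}b_p-u_p^\circ|=|Rd_p-Re_p-U^\circ d_p|\le5\rho_p/\gamma.$$
Normalizing a vector at most doubles its distance from a unit vector. Summing the squares over $p$ finishes the proof. ∎

### A.3 Proof of Theorem 1

*(a)* Choose a minimizer of $F$ with as many positive weights as possible. Suppose that $w$ has $k<\min(P,n)$ positive entries; the case of $z$ is the same. Then $k\ge1$ by eq. (4), and $k-1\le4(\lambda-1)$.

Put $B=U\operatorname{diag}(w)^{1/2}$. Multiplying eq. (4) by $w_q$ gives
$$\sum_{r\ne q}(b_q^Tb_r)^2=\lambda w_q(1-w_q).$$
By Cauchy–Schwarz and the arithmetic–geometric mean inequality, the sum of row $q$ of $B^TB$ is at most
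$$w_q+2\sqrt{(\lambda-1)w_q\cdot\lambda(1-w_q)}\le w_q+(\lambda-1)w_q+\lambda(1-w_q)=\lambda .$$
Hence $\|H\|_2=\|B^TB\|_2\le\lambda$.

Take $p$ with $w_p=0$. Eq. (4) gives $u_p^THu_p\ge\lambda$, so $Hu_p=\lambda u_p$. Thus
$$u_p=\lambda^{-1}\sum_qw_q(u_q^Tu_p)\,u_q$$
is a nonnegative combination of columns with positive weight. We can therefore move row $p$ of $Q$ into the other rows without changing $UQV^T$. Splitting, as in Theorem 5, now gives a minimizer with one more positive weight. This is a contradiction, and (a) follows from Theorem 5.

*(b)* Let $f_0,\dots,f_n$ be the standard basis of $\mathbb R^{n+1}$. Put $g_p=(f_0+f_p)/\sqrt2$ for $p\le n$. For $p>n$, let $g_p$ be the unit vector along $g_1+\dots+g_n$. Let $U_\epsilon$ have the columns
$$\big(\sqrt{1-\epsilon^2}\,g_p,\ \epsilon e_p,\ 0\big)\in\mathbb R^{n+1}\times\mathbb R^P\times\mathbb R^{M-P-n-1}.$$

For $U_0$, take $w_p=4\lambda/(4\lambda+n-1)$ for $p\le n$ and $w_p=0$ otherwise. Equality holds in eq. (4) for $p\le n$. For $p>n$,
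$$u_p^THu_p=\frac{2\lambda(n+1)}{4\lambda+n-1}>\lambda,$$
because $n>4\lambda-3$. This optimum is unique: the strict inequalities force the last $P-n$ weights of any optimum to vanish, and $\Phi$ is strictly convex in the first $n$.

By compactness, all optimal weights for $U$ near $U_0$ are near this $w$, and the strict inequalities persist. So $U_0$ has a neighborhood in which every optimal weight vector has exactly $n$ positive entries. Fix $\epsilon>0$ with $U_\epsilon$ in its interior. The block $\epsilon I$ makes $U_\epsilon$ rigid with $\gamma=\epsilon/\sqrt P$.

Consider the nonempty open set of positive $A$ with $\|A-\theta[\,U_\epsilon\ \ 0\,]\|_F<1$. Using the evident factors and zero weights gives $\min F\le c$, where $c=1+\lambda P(\alpha+\beta)$. At any minimizer, let $W$ consist of the first $P$ columns of $QV^T/\theta$. Then
$$\|U_\epsilon-UW\|_F\le(1+\sqrt c)/\theta.$$
For large $\theta$, Theorem 6 places $U$, up to a permutation, in the neighborhood above. Theorem 5 now gives (b).

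*(c)* If $P\le n$, the proof of (a) gives a minimizer of $F$ with all weights positive. If $P>n$, apply (b). Finally, $P\le n$ is equivalent to $\lambda\ge(P+2)/4$. ∎

### A.4 The limiting penalty

Let $G$ be the normalized second moment matrix of a membership law. Thus $G_{pp}=1$ and $G_{pq}=\sqrt{\pi_p\pi_q}$ for $p\ne q$, and $G$ is positive definite. Put
$$\Omega=\operatorname{diag}(w^*),\qquad\Gamma=G\Omega G-G,\qquad f(K)=P-2\operatorname{tr}(GK)+\operatorname{tr}(GKGK).$$

**Theorem 7.** *We have $\Gamma\succeq0$ and $\Gamma_{pp}=(\pi_p/\tau-1)_+$. The matrix $\Omega$ is the unique minimizer of $f$ among symmetric matrices with nonnegative entries.*

*Proof.* Eq. (3) gives $t:=\sum_q\pi_qw_q^*=1/\tau$. Hence
$$\Gamma_{pp}=(1-\pi_p^2)w_p^*+t\pi_p-1=(t\pi_p-1)_+ .$$
For $p\ne q$,
$$\Gamma_{pq}=\sqrt{\pi_p\pi_q}\,\big[\,t-1+(1-\pi_p)w_p^*+(1-\pi_q)w_q^*\,\big].$$
This is clearly nonnegative if $t\ge1$. If $t<1$, it is nonnegative because
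$$(1-\pi_p)w_p^*=\frac{1-t\pi_p}{1+\pi_p}\ge\frac{1-t}2 .$$
Since $\operatorname{tr}(\Gamma\Omega)=0$, expanding $f$ gives
$$f(K)-f(\Omega)=2\operatorname{tr}(\Gamma K)+\|G^{1/2}(K-\Omega)G^{1/2}\|_F^2 .$$
For $K\succeq0$ both terms are nonnegative, and the second vanishes only at $K=\Omega$. ∎

### A.5 Proof of Theorem 2

Primes denote the objects associated with $\nu$. Put $\varphi=f(\Omega)$, $\varphi'=f'(\Omega')$ and $\theta=\sqrt{MN}$. Let $U^\circ$ and $V^\circ$ be $X$ and $Y$ with normalized columns, and write
$$A^\circ=XS_0Y^T=\theta\,U^\circ\Sigma_MV^{\circ T}.$$
For suitable deterministic error bounds, the following hold with high probability.

- **(R1)** $U^{\circ T}U^\circ\to G$, $V^{\circ T}V^\circ\to G'$ and $\Sigma_M\to\Sigma$, where $\Sigma$ is $S_0$ with positively rescaled rows and columns.
- **(R2)** $|(U^\circ s)_-|^2\to\mathbb E(\tilde x^Ts)_-^2$ uniformly for bounded $s$, where $\tilde x_p=x_p/\sqrt{\mathbb Ex_p^2}$. The same holds for $V^\circ$.
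- **(R3)** $\|E\|_2=O(\sqrt M)$, and all entries of $EV^\circ$ and $E^TU^\circ$ are $O(\sqrt{\log M})$.

The first two follow from the law of large numbers, using equicontinuity in $s$. The third is the norm bound for matrices with independent bounded centered entries [17, Theorem 4.4.5], together with Hoeffding's inequality.

If a part of the theorem failed, we could choose realizations with $M\to\infty$ that satisfy (R1)–(R3) and violate that part, with $\eta\to0$. It is therefore enough to study a deterministic sequence of points with
$$F(U,Q,V,w,z)\le\min F+o(\beta),\tag{7}$$
and to obtain the conclusions along a subsequence.

*Step 1: the directions are nonnegative mixtures of the true ones.* If $\operatorname{rank}L\le P$, then $|\langle E,L-A^\circ\rangle|\le\sqrt{2P}\,\|E\|_2\|L-A^\circ\|_F$. Hence
$$\|A-L\|_F^2\ge\|E\|_F^2-4P\|E\|_2^2+\tfrac12\|L-A^\circ\|_F^2.\tag{8}$$
The true factors, with the weights of eq. (3), give
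$$\min F\le\|E\|_F^2+\beta\varphi+\alpha\varphi'+o(\beta).\tag{9}$$
So $L=UQV^T$ satisfies $\|L-A^\circ\|_F^2=O(M+\beta)=o(\theta^2)$.

By nonnegativity, $Q/\theta$ is bounded. The $P$th singular value of $L/\theta$ is bounded below, so the same is true of $U$, $Q/\theta$ and $V$. Therefore $U=LV(V^TV)^{-1}Q^{-1}$ equals $U^\circ$ times a bounded matrix, up to $o(1)$. The same holds for $V$ and $V^\circ$. The weights are bounded too, as we see by comparing with zero weights in eq. (7). Along a subsequence,
$$\|U-U^\circ T\|_F\to0,\quad \|V-V^\circ T'\|_F\to0,\quad Q/\theta\to\bar Q,\quad w\to\omega,\quad z\to\omega' .$$

We have $T\bar QT'^T=\Sigma$, so $T$ and $T'$ are nonsingular. The columns of $T$ satisfy $t_p^TGt_p=1$. Since $U\succeq0$, (R2) shows that $\tilde x^Tt_p\ge0$ on the support of $\mu$. That support meets every axis, so $T\succeq0$. Likewise $T'\succeq0$.

With $K=T\operatorname{diag}(\omega)T^T$, Theorem 7 gives
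$$\Phi(U,w)\to f(K)\ge\varphi,\qquad\Phi(V,z)\to f'(K')\ge\varphi'.\tag{10}$$

*Step 2: equality holds in eq. (10).* Suppose first that $S_0$ is diagonal. Then $T$ and $T^{-1}=\bar QT'^T\Sigma^{-1}$ are both nonnegative. With $t_p^TGt_p=1$, this makes $T$ a permutation matrix. Comparing $w$ with the correspondingly permuted $w^*$ in eq. (7) gives $f(K)\le\varphi$. The same argument applies to $V$.

In the other two cases, let $\hat A$ be a rank-$P$ truncated singular value decomposition of $A$. It suffices to prove
$$\min F\le\|A-\hat A\|_F^2+\beta\varphi+\alpha\varphi'+o(\beta).\tag{11}$$
Indeed, $\|A-L\|_F\ge\|A-\hat A\|_F$ and $\alpha\asymp\beta$, so eqs. (7) and (11) force both equalities. If $\beta/M\to\infty$, eq. (11) follows from eq. (9) and eq. (8) applied to $\hat A$.

Now let $S_0$ be positive. We will factorize $\hat A$ exactly with nonnegative factors close to the true ones.

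Let $\Pi$ and $\Pi^\circ$ be the orthogonal projections onto the row spaces of $\hat A$ and $A^\circ$. Since $\|\hat A-A^\circ\|_2\le2\|E\|_2=o(\theta)$, both have rank $P$ and $\|\Pi-\Pi^\circ\|_2\to0$. We have
$$\hat A-A^\circ=A(\Pi-\Pi^\circ)+E\Pi^\circ .$$
The entries of $A$ are bounded, so by (R3) the rows of this matrix have norm $o(\sqrt N)$, uniformly. Hence
$$\tilde U=\hat AV^\circ(V^{\circ T}V^\circ)^{-1}(\theta\Sigma_M)^{-1}$$
differs from $U^\circ$ by $o(M^{-1/2})$ in every entry. Define $\tilde V$ symmetrically. These two matrices are bases of the column and row spaces of $\hat A$. Thus $\hat A=\theta\tilde U\tilde\Sigma\tilde V^T$, with $\tilde\Sigma\to\Sigma$.

A zero row of $X$ almost surely gives a zero row of $A$, because that row is nonnegative with mean zero. It then gives a zero row of $\hat A=A\Pi$ and of $\tilde U$. By condition 1, every other row of $U^\circ$ has sum at least a constant times $M^{-1/2}$.

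Take $D=I+\delta\mathbf 1\mathbf 1^T$, with $\delta>0$ tending to zero slowly enough. Then $\tilde UD\succeq0$, and in the same way $\tilde VD\succeq0$. The core $D^{-1}\tilde\Sigma D^{-1}$ tends to $\Sigma$, so it is eventually positive. This is a nonnegative tri-factorization of $\hat A$ whose outer factors have Gram matrices tending to $G$ and $G'$. Normalizing it and using the weights of eq. (3) proves eq. (11).

*Step 3: the conclusions.* By Theorem 7,
$$\sum_p\omega_pt_pt_p^T=K=\Omega .$$
All terms are nonnegative and $\Omega$ is diagonal. So each $t_p$ with $\omega_p>0$ is a coordinate vector, and these vectors are distinct because $T$ is nonsingular. After a permutation, $\omega=w^*$, and $t_p=e_p$ whenever $w_p^*>0$. The same holds for $V$. This proves (a).

For (b), apply this to minimizers of $F$. All limiting weights are positive, so Theorem 5 gives a minimizer of $J$.

For (c), assume by symmetry that $\Delta(\mu)>1$. Then $\Gamma_{rr}>0$ for some $r$. Suppose that the points in eq. (7) come from KKT triples. Their products have rank $P$, so no column of $B$ is zero, and eq. (2) gives $u_p^THu_p=1$ for every $p$. In the limit,
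$$t_p^T\Gamma t_p=t_p^TG\Omega Gt_p-t_p^TGt_p=0 .$$
Since $\Gamma\succeq0$ and $T\succeq0$, we get $T_{rp}=0$ for every $p$. This contradicts the nonsingularity of $T$. ∎

### A.6 Proof of Theorem 3

All estimates in this subsection hold with high probability, with constants depending only on $\pi$ and $\beta$. Put $\sigma^2=\pi(1-\pi)$ and $\delta=\sqrt{P/M}\to0$. Let $\hat\pi$ be the vector of column means of $X$. Chebyshev's inequality, applied to the sum of the squared deviations, gives $|\hat\pi-\pi\mathbf 1|=O(\delta)$.

We use the following bound [18, Theorem 5.39]. If an $m\times k$ matrix has independent isotropic subgaussian rows, then with probability at least $1-2e^{-cs^2}$ all its singular values are within $C\sqrt k+s$ of $\sqrt m$. The constants depend only on the subgaussian norm.

*Step 1: the optimal directions.* Let $U^\circ$ and $V^\circ$ be $X$ and $Y$ with normalized columns. For a row $x$ of $X$,
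$$\ell(s)^2:=\mathbb E(x^Ts)^2=\sigma^2|s|^2+\pi^2(\mathbf 1^Ts)^2,$$
and $x^Ts$ has subgaussian norm $O(\ell(s))$. So the bound above applies after whitening.

Each column of $X$ vanishes on at least $(1-\pi)M/2$ rows, chosen independently of the other columns. Apply the bound to these rows with that column deleted, and also to all of $X$. A union bound gives, for all $p$ and all $s$ with $s_p=0$,
$$|Xs|_{(p)}\ge c\sqrt M\,\ell(s),\qquad|Xs|\le2\sqrt M\,\ell(s).$$
The columns of $X$ have norms of order $\sqrt M$. Thus $U^\circ$ is $\gamma$-rigid for a constant $\gamma>0$.

We have $A=U^\circ DV^{\circ T}$, where $V^\circ$ has orthonormal columns and $D$ is diagonal with entries at least $\sqrt{\pi MP/2}$. Replacing $(Q,V,z)$ by $(QV^TV^\circ,V^\circ,\mathbf 1)$ projects the residual and makes the second penalty zero. So by Theorem 5, $J$ has a minimizer exactly when some minimizer of $F$ has all $w_p>0$.

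The true factors with $w=0$ and $z=\mathbf 1$ give $\min F\le\beta P$. Every minimizer therefore satisfies
$$\|U^\circ-U\,QV^TV^\circ D^{-1}\|_F=O(M^{-1/2}).$$
Since $M/P\to\infty$, Theorem 6 applies. After a permutation,
$$\|U-U^\circ\|_F=O(M^{-1/2}).\tag{12}$$
The remaining estimates are uniform over such $U$.

*Step 2: the matrix $Z$.* Put $e=\mathbf 1/\sqrt M\in\mathbb R^M$, $g=U^Te$ and $\Psi=U^T(I-ee^T)U$. Then $U^TU=gg^T+\Psi$.

For $U=U^\circ$ we have $g\odot g=\hat\pi$. The singular value bound for $X-\pi\mathbf 1\mathbf 1^T$ gives
$$M^{-1}X^T(I-ee^T)X=\sigma^2I+O(\delta)$$
in spectral norm. Using eq. (12), we obtain for $U$
$$\Psi=(1-\pi)I+O(\delta),\qquad|g\odot g-\hat\pi|=O(M^{-1/2}).$$

Write $a=g\odot g=\pi\mathbf 1+y$, so that $|y|=O(\delta)$. The spectral norm is submultiplicative for entrywise products. Hence
$$Z=aa^T+2\operatorname{diag}(g)\Psi\operatorname{diag}(g)+\Psi\odot\Psi=aa^T+(1-\pi^2)I+\Xi,\qquad\|\Xi\|_2=O(\delta).$$
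In particular $Z$ is positive definite. By eq. (4), the optimal weights are all positive exactly when $v=Z^{-1}\mathbf 1$ has positive entries.

*Step 3: the entries of $v$.* Put $t=a^Tv$ and $m=1-\pi t$. Then
$$(1-\pi^2)v=m\mathbf 1-ty-\Xi v.\tag{13}$$
From
$$t^2+\tfrac12(1-\pi^2)|v|^2\le v^TZv=\mathbf 1^Tv=(t-y^Tv)/\pi$$
we see that $t$ and $|v|$ are bounded. Summing the entries of eq. (13) now gives
$$m=\frac{(1-\pi^2)\,t}{\pi P}+O(M^{-1/2}).$$
Thus $m\to0$ and $t\to1/\pi$. Substituting back into eq. (13) gives $|v|=O(P^{-1/2}+\delta)$, so $|\Xi v|=O(M^{-1/2}+P/M)$. Therefore, uniformly in $p$,
$$\frac{1-\pi^2}{t}\,v_p=\frac{1-\pi^2}{\pi P}-(\hat\pi_p-\pi)+O(M^{-1/2})+\xi_p,\qquad|\xi|=O(M^{-1/2}+P/M).\tag{14}$$

*Step 4: the sign.* By passing to subsequences, we may treat $M\ge P^2$ and $M<P^2$ separately.

Let $M\ge P^2$. Then $\xi_p=O(M^{-1/2})$. By Cramér's theorem [19, section XVI.7], the tail of $\sqrt M(\hat\pi_p-\pi)/\sigma$ is asymptotic to the Gaussian tail at levels $o(M^{1/6})$. The $\hat\pi_p$ are independent, so
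$$\max_p(\hat\pi_p-\pi)=(1+o(1))\,\sigma\sqrt{2\log P/M}.$$
Hence $\min_pv_p$ has the sign of
$$\frac{1-\pi^2}{\pi P}-(1+o(1))\,\sigma\sqrt{\frac{2\log P}{M}} .$$
The two main terms are equal at $M=\kappa P^2\log P$, which proves both assertions in this range.

Let $M<P^2$. Then $1/P<M^{-1/2}$, and only $O(1+P^2/M)=o(P)$ indices have $|\xi_p|>M^{-1/2}$. For every fixed $k$, the central limit theorem and independence show that a positive fraction of the indices have $\hat\pi_p-\pi>kM^{-1/2}$. For $k$ large enough, eq. (14) gives an index with $v_p<0$. So there is no minimizer. ∎

### A.7 Proof of Theorem 4

Suppose that a minimizer of $F$ has $w_p=0$. Let $L=UQV^T$, and let $L_p=u_pe_p^TQV^T$ be its term containing $u_p$. Optimality under rescaling of row $p$ of $Q$ gives $\langle A-L,L_p\rangle=0$. Since $0\preceq L_p\preceq L$ and $L_p$ has rank at most one,
$$\|L_p\|_F^2\le\langle L,L_p\rangle=\langle A,L_p\rangle\le\|A\|_2\|L_p\|_F .$$
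So setting this row to zero increases $F$ by $\|L_p\|_F^2\le\|A\|_2^2$.

The optimal weights are at most 1, so $\operatorname{tr}H\le P-1$. Hence some $i$ has $H_{ii}\le(P-1)/M$. Replace $u_p$ by $e_i$, with weight $1-H_{ii}$. This lowers $F$ by $\beta(1-H_{ii})^2>\|A\|_2^2$, which contradicts minimality.

The same argument applies to $z$. All weights are therefore positive, and Theorem 5 gives a minimizer of $J$. ∎
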